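\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tv}{tv}

\title{Majority tournaments of spatial preferences:\\ which norms, and how many voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escoffier, Spanjaard and Tydrichov\'a proved that every tournament on $n$ candidates is the majority relation of $O(n^2)$ voters in the Euclidean plane. We determine the finite-dimensional normed spaces in which every tournament is a majority relation: they are exactly those whose unit ball is not a polytope. In particular, almost no large tournament arises under $\ell_1$ or $\ell_\infty$ in any fixed dimension. We then prove a spatial counterpart of the theorem of Stearns, Erd\H{o}s and Moser on the number of voters needed in the worst case. This number is $\Theta(n^2/\log n)$ in the Euclidean plane, and under every fixed norm whose unit ball is semialgebraic and not a polytope. In the Euclidean space of dimension $d$, it is $\Theta(n^2/(d\log n))$, uniformly for $2\le d\le cn/\log n$, where $c>0$ is an absolute constant.
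\end{abstract}

\section{Introduction}

Pairwise majority comparisons have no structure when preferences are unrestricted. McGarvey~\cite{mcgarvey} showed that every tournament is the majority relation of some profile, and Debord~\cite{debord} that the margins can be prescribed too, provided that they have the same parity. The size of the electorate is also well understood: by results of Stearns~\cite{stearns} and of Erd\H{o}s and Moser~\cite{erdosmoser}, the worst tournaments on $n$ candidates need $\Theta(n/\log n)$ voters. These theorems underlie many hardness results in voting. We refer to Bachmeier et al.~\cite{bachmeier} for the role of the number of voters in such results.

In the spatial model, voters and candidates are points of a normed space, and voters prefer nearer candidates. On a line, preferences are single-peaked and the majority relation is transitive~\cite{black}. At the other extreme, every profile of $d$ voters is Euclidean in dimension $d$~\cite{bogomolnaia}. Escoffier, Spanjaard and Tydrichov\'a~\cite{est} showed that the theorems of McGarvey and Debord already hold in the Euclidean plane. They use two voters per arc, hence $n(n-1)$ voters for a tournament. Under $\ell_1$ and $\ell_\infty$ they obtain the weighted \emph{bipartite} tournaments with even weights, which suffices to make Kemeny ranking NP-hard. The profiles that these two norms can represent were later studied in~\cite{chen,est2}.

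Two questions remain if one wants to know what geometry does to majority rule. Which norms restrict the majority relation? And when a norm does not, does it at least force the electorate to be larger? We first give a complete answer to the former question.

\begin{theorem}\label{th:norms}
For a finite-dimensional normed space $X$, the following are equivalent:
\begin{enumerate}
\item[(a)] every tournament is the majority relation of a profile in $X$;
\item[(b)] every weighted tournament whose weights have the same parity is induced by a profile in $X$;
\item[(c)] the unit ball of $X$ is not a polytope.
\end{enumerate}
If the unit ball is a polytope with $2q$ facets, every majority tournament on $n$ candidates in $X$ has a transitive subtournament on at least $n^{1/2^{q-1}}$ candidates.
\end{theorem}

Thus the gap between $\ell_2$ and $\ell_1,\ell_\infty$ in~\cite{est} cannot be closed, in the plane or in any other fixed dimension.

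Our main results concern the latter question. Let $v_X(n)$ be the least $v$ such that every tournament on $n$ candidates is the majority relation of at most $v$ voters in $X$. The positions of both candidates and voters may depend on the tournament. For the Euclidean plane, the results quoted above place $v_X(n)$ between $\Omega(n/\log n)$ and $O(n^2)$, and we know of no better earlier bounds. Neither is the right order.

\begin{theorem}\label{th:fixed}
Let $X$ be a fixed finite-dimensional normed space whose unit ball is semialgebraic and is not a polytope. Then
\[v_X(n)=\Theta\!\left(\frac{n^2}{\log n}\right).\]
The upper bound holds, with all margins equal to $\pm1$, as soon as the unit circle of some two-dimensional subspace of $X$ contains a smooth strictly convex arc.
\end{theorem}

In any fixed dimension $d\ge2$, the upper bound therefore applies to $\ell_p$ for every $p\in(1,\infty)$, and the matching lower bound applies when $p$ is rational. Under $\ell_2$ we also determine the effect of the dimension.

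\begin{theorem}\label{th:dim}
There are absolute constants $c_1,c_2>0$ such that, for large $n$ and for $X=\R^d$ under $\ell_2$,
\[
v_X(n)=\begin{cases}
\Theta\big(n^2/(d\log n)\big)&\text{if } 2\le d\le c_1n/\log n,\\
\Theta\big(n/\log n\big)&\text{if } d\ge c_2n/\log n.
\end{cases}
\]
The implied constants do not depend on $d$.
\end{theorem}

The second case follows directly from the classical results and is stated for comparison. It shows that the number of voters falls from order $n$ to order $n/\log n$ while the dimension changes only by a constant factor.

The lower bounds come from a standard count of sign patterns: a voter carries only $O(d\log n)$ bits. The work lies in the upper bounds, where a voter in the plane must on average settle $\Omega(\log n)$ arbitrary comparisons without spoiling the others. We achieve this by combining a variant of T\'oth's construction of many halving lines~\cite{toth} (see also~\cite{nivasch}) with an entropy estimate, which says that logarithmically many projections of a random planar set are nearly independent.

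Section~\ref{sec:def} gives the definitions and some elementary tools. Theorems~\ref{th:norms}, \ref{th:fixed} and~\ref{th:dim} are proved in Sections~\ref{sec:norms}, \ref{sec:fixed} and~\ref{sec:dim}. The last two proofs use a planar point set whose construction is deferred to Section~\ref{sec:set}.

\section{Definitions and notations}\label{sec:def}

\subsection{Spatial profiles and tournaments}

\begin{definition}
A \emph{profile in} a normed space $X$ consists of a finite set of candidates in $X$ and a finite multiset of voters in $X$, no voter being equidistant from two candidates. Each voter ranks the candidates by increasing distance. The \emph{margin} of $(a,b)$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$.
\end{definition}

The \emph{majority relation} has an arc $a\to b$ when this margin is positive. A \emph{weighted tournament} is an antisymmetric integer function on the ordered pairs of distinct candidates, and a profile \emph{induces} it if it is the margin function of the profile. We use the theorem of Erd\H{o}s and Moser~\cite{erdosmoser} in the following form: every asymmetric digraph on $n$ vertices is the majority relation of $O(n/\log n)$ unrestricted rankings. In particular, non-adjacent vertices get margin zero.

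\subsection{Distant voters}

A unit vector $u$ is \emph{smooth} if the norm is differentiable at $u$. The derivative is a linear functional $f$, called the \emph{gradient} at $u$. For every fixed $y$,
\begin{equation}\label{eq:far}
\|Ru+y\|=R+f(y)+o(1)\qquad(R\to\infty).
\end{equation}
The gradient at $-u$ is $-f$. We say that a voter \emph{ranks by} an injective function on the candidates if she prefers smaller values. By~\eqref{eq:far}, if $f$ is injective on the candidates and $R$ is large, a voter at $-Ru$ ranks by $f$. The next lemma lets a voter use different gradients on two groups of candidates.

\begin{lemma}\label{lem:insert}
Let $u,u'$ be smooth unit vectors with gradients $f\ne g$, let $A,B\subset X$ be finite, and let $t\in\R$. Give score $f(a)$ to $a\in A$ and score $g(b)+t$ to $b\in B$, and suppose that all scores are distinct. For every large enough $R$, once $B$ is translated by $R(u'-u)$, there is a voter in $X$ who ranks by these scores.
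\end{lemma}

\begin{proof}
Choose $y$ with $g(y)-f(y)=t$ and put the voter at $-Ru-y$. Her distances are $\|Ru+y+a\|$ and $\|Ru'+y+b\|$. By~\eqref{eq:far}, each equals the corresponding score plus $R+f(y)+o(1)$.
\end{proof}

\subsection{Steps and lines}

A \emph{step} on a finite linearly ordered set $x_1<\dots<x_N$ is a $\pm1$-valued function that changes sign at most once. For a function $h$ on this set, let
\[\tv(h)=\max_i|h(x_i)|+\sum_{i<N}|h(x_{i+1})-h(x_i)|.\]
This quantity is subadditive in $h$.

\begin{lemma}\label{lem:steps}
An integer function $h$ whose values all have the same parity is a sum of at most $\tv(h)$ steps.
\end{lemma}

\begin{proof}
Let $J$ be the sum of the absolute values of the jumps of $h$. These jumps are even, so $J/2$ steps reproduce them. What remains is a constant of absolute value at most $\max|h|+J/2$, which we write as a sum of constant steps.
\end{proof}

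Lines in $\R^2$ are non-vertical unless they are described as spanned by a vector or as lying in a strip, and we identify them with affine functions. The \emph{balance} of a multiset of lines at a point lying on none of them is the number of lines passing below the point minus the number passing above it.

\begin{proposition}\label{prop:set}
For every large even integer $s$, there is a nonempty set $P\subset\R^2$ of $k\le 2^{7s}$ points such that every function $P\to\{-1,1\}$ is the balance of a multiset of $O(k/s)$ lines. The implied constant is absolute.
\end{proposition}

This is a shattering statement, with exact margins. The closest result that we know is the lower bound of Csik\'os, Mustafa and Kupavskii~\cite{cmk} on the VC-dimension of unions of half-spaces, which has a similar logarithmic gain but requires dimension at least four.

When we apply Proposition~\ref{prop:set} to $n$ candidates, we take the largest even $s$ with $2^{7s}\le\sqrt n$. Thus $s=\Theta(\log n)$ and $k\le\sqrt n$. Adding fewer than $k$ dummy candidates, we split the candidates into $m=\lceil n/k\rceil$ \emph{groups} of size $k$. We fix one multiset of lines for each of the $2^k$ functions, and call $\mathcal L$ the finite set of all lines used. After a small perturbation of $P$, its points have distinct abscissae, its pairs have distinct slopes, and none of these is the slope of a line of $\mathcal L$.

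\section{Proof of Theorem~\ref{th:norms}}\label{sec:norms}

Clearly (b) implies (a).

\medskip\noindent{\bf The unit ball is a polytope.}
Write $\|x\|=\max_{i\le q}|f_i(x)|$ with $f_1,\dots,f_q$ linear. Sort the $n$ candidates by $f_1$. By the Erd\H{o}s--Szekeres theorem, a sequence of $N$ reals has a weakly monotone subsequence of length at least $\sqrt N$. Applying it $q-1$ times, we get a sequence of at least $n^{1/2^{q-1}}$ candidates along which every $f_i$ is monotone. If $a,b,c$ appear in this order in the sequence, then for every voter $v$ and every $i$,
\[|f_i(b-v)|\le\max\{|f_i(a-v)|,\,|f_i(c-v)|\}.\]
Hence no voter ranks $b$ last among the three. (For $\ell_1$, this betweenness property is also used in~\cite{chen}.) Suppose that they form a majority cycle. By the symmetry between $a$ and $c$, we may assume that it is $a\to b\to c\to a$. A majority prefers $a$ to $b$, and all these voters prefer $b$ to $c$. So $a\to c$, a contradiction. The sequence therefore spans a transitive subtournament.

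A uniformly random tournament contains a transitive subtournament on $t=\lceil3\log_2n\rceil$ vertices with probability at most $n^t2^{-t(t-1)/2}=o(1)$. Thus almost no tournament is a majority relation in $X$, and (a) fails.

\medskip\noindent{\bf The unit ball is not a polytope.}
Smooth vectors are dense in the unit sphere, so the norm is the supremum of its gradients. There are therefore infinitely many gradients. Fix a countably infinite set $\mathcal G$ of them.

Call a finite set $A\subset X$ \emph{universal} if, for all distinct $a,b\in A$, some profile on $A$ has margin $2$ on $(a,b)$ and margin $0$ on every pair other than $\{a,b\}$. Sums of these profiles give all even weights. To get odd weights, take one voter and correct the even difference. It thus suffices to find universal sets of every size. A single point is universal, and we proceed by induction.

Let $A$ be universal. This is witnessed by finitely many strict inequalities, so we may perturb $A$ and assume that every member of $\mathcal G$ is injective on $A$. As $A$ has finitely many orderings, two distinct gradients $f,g\in\mathcal G$ order it in the same way. Let $u,u'$ be unit vectors with these gradients, and add the candidate $z=R(u'-u)$, with $R$ large.

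Lemma~\ref{lem:insert}, with $B=\{0\}$, gives voters who rank $A$ by $f$ and insert $z$ at any desired position. The lemma also applies to the pair $(-u',-u)$, which defines the same point $z$. It then gives voters who rank $A$ by $-g$, that is, in the reverse order, and again insert $z$ anywhere. Fix $a\in A$ and take one voter of each kind, both placing $z$ immediately before $a$. As in McGarvey's construction, they give margin $2$ to $(z,a)$ and cancel on all other pairs. Placing $z$ immediately after $a$ deals with $(a,z)$.

Finally, for large $R$, the voters witnessing the universality of $A$ all rank $z$ last. Each of the old profiles has an even number of voters, so it gives even margins to the pairs containing $z$. We cancel these with the pairs of voters just constructed. Hence $A\cup\{z\}$ is universal, and (b) holds.\qed

\section{Proof of Theorem~\ref{th:fixed}}\label{sec:fixed}

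\subsection{Lower bound}\label{sec:lower}

Let $d=\dim X$. By the Tarski--Seidenberg theorem, whether $\|x-a\|<\|x-b\|$ is determined by the signs of $q$ polynomials of degree at most $\Delta$ in the coordinates of $x,a,b$, where $q$ and $\Delta$ depend only on $X$. A profile with $v\le n^2$ voters is thus determined by the signs of at most $qn^4$ polynomials in $d(n+v)$ variables. Now $N$ polynomials of degree at most $\Delta$ in $D\ge2$ variables have at most $(50\Delta N)^D$ sign patterns (see~\cite{warren} and \cite[Section~6.2]{matousek}). If at most $v$ voters suffice for every tournament, then
\[2^{n(n-1)/2}\le n^2\,(50\Delta qn^4)^{d(n+v)}.\]
Consequently
\begin{equation}\label{eq:lower}
v_X(n)\ge \frac{c\,n^2}{d\log n}-n,
\end{equation}
where $c>0$ depends only on $q$ and $\Delta$.

\subsection{Upper bound}

By a theorem of Klee~\cite{klee}, a convex body is a polytope if all its two-dimensional sections through a given interior point are polygons. So if the unit ball is semialgebraic and not a polytope, some two-dimensional subspace has a unit circle which is semialgebraic and not a polygon. This curve is a finite union of points and analytic arcs. One of the arcs is not a segment, and it is then smooth and strictly convex. It is therefore enough to prove the last sentence of the theorem, for a plane $X$.

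Choose linear coordinates in which part of the arc lies on the upper boundary of the unit ball and has tangents of every slope $\tau\in[0,1]$. Let $u(\tau)$ be its point with tangent slope $\tau$. The gradient at $u(\tau)$ is a positive multiple of $\varphi_\tau(x,y)=y-\tau x$.

Our candidates will have distinct abscissae, and their pairs will have distinct slopes in $(0,1)$. We order the pairs by slope. The \emph{vote} of a voter is the function on pairs equal to $1$ if she prefers the left candidate and to $-1$ otherwise. A voter who ranks by $\varphi_\tau$ votes $1$ exactly on the pairs of slope greater than $\tau$, and one who ranks by $-\varphi_\tau$ does the opposite. Hence
\begin{equation}\label{eq:stepvote}
\text{every step on the set of pairs is the vote of a distant voter.}
\end{equation}
The idea is to make each group an affine copy of $P$ and to turn the lines of $\mathcal L$ into voters, in such a way that the side effects of each voter can be undone by a bounded number of steps.

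\medskip\noindent{\bf Placing the groups.}
Fix disjoint open intervals $I_1<\dots<I_m$ in $(0,1)$. We place the groups from left to right, so that the pairs whose right candidate is in group $j$ have their slopes in $I_j$. We also define finitely many \emph{special voters}. Nothing here depends on the tournament. Suppose that the first $j-1$ groups have been placed, and let $A$ be their union.

Choose $\theta\in I_j$ and put $w=(1,\theta)$. By strict convexity there is a short open interval $J\subset I_j$, with right endpoint $\theta$, such that for every $\tau\in J$:
\begin{itemize}
\item $u(\tau)-u(\tau')$ is a positive multiple of $w$ for some $\tau'\in I_j$;
\item $\|(1,\tau)-w\|\le\|w\|/2$.
\end{itemize}
Apply to $P$ and $\mathcal L$ the map $(x,y)\mapsto\delta\,(x,\tau_0x+\varepsilon y)$, where $\tau_0\in J$ and $\delta,\varepsilon>0$. It preserves balances. Choose $\varepsilon$ so small that the slopes of all pairs and of all lines fall in $J$. Let $B$ be the image of $P$. Group $j$ is $B+Rw$, where we choose first $\delta$ small and then $R$ large. We need three properties.

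\smallskip\emph{Order of the new pairs.} The pair formed by $a\in A$ and $b+Rw$ has slope
\[\theta+\frac{\varphi_\theta(b)-\varphi_\theta(a)}{R+O(1)}.\]
The function $\varphi_\theta$ is strictly decreasing from left to right on $A$, and also on $B$. So for small $\delta$ and large $R$ these slopes are distinct, lie in $I_j$, and exceed all slopes inside $B$. Moreover, the pairs containing a given $a$ are consecutive among them. We call these $k$ pairs the \emph{block} $(a,j)$. The blocks appear in the left-to-right order of $A$.

\smallskip\emph{Earlier special voters vote $1$ on all new pairs.} For large $R$, such a voter $v$ prefers all of $A$ to the new group. Let $b,b'\in B$ with $b$ on the left, and let $h$ be a linear functional of norm one with $h(b+Rw-v)=\|b+Rw-v\|$. Then $h(w)\to\|w\|$ as $R\to\infty$. By the second property of $J$, we have $h(b'-b)>0$ for large $R$. It follows that $\|b'+Rw-v\|\ge h(b'+Rw-v)>\|b+Rw-v\|$.

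\smallskip\emph{New special voters.} Let $a\in A$, and let $L(x)=\tau x+\beta$ be the image of a line of $\mathcal L$. Let $f$ and $g=\kappa\varphi_\tau$ be the gradients at $u(\tau')$ and $u(\tau)$. Since $u(\tau)-u(\tau')$ is a positive multiple of $w$, Lemma~\ref{lem:insert} gives a voter $v(a,j,L)$ who ranks $A$ and the new group by the scores
\[f(a')\quad(a'\in A),\qquad f(a)+\kappa\,(\varphi_\tau(b)-\beta)\quad(b\in B).\]
Indeed, $f$ is strictly decreasing from left to right on $A$. The scores on $B$ are distinct and differ from $f(a)$, and for small $\delta$ they are closer to $f(a)$ than any other score on $A$ is.

\medskip
Once all groups are placed, the vote of $v(a,j,L)$ reads as follows, in the order of slopes:
\begin{enumerate}
\item $-1$ on the pairs inside the first $j-1$ groups;
\item on the pairs inside group $j$, $-1$ up to slope $\tau$ and $1$ afterwards;
\item $-1$ on the blocks $(a',j)$ that precede the block $(a,j)$;
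\item on the block $(a,j)$, $1$ if $L$ passes below $b$ and $-1$ otherwise;
\item $1$ on all subsequent pairs.
\end{enumerate}
If we replace the values in item 4 by zeros, we obtain a function $h$ with $\tv(h)\le7$.

\medskip\noindent{\bf Choosing the voters.}
View the tournament as a function $\sigma$ on pairs, equal to $1$ when the left candidate wins and to $-1$ otherwise. For each block $(a,j)$, take $O(k/s)$ lines whose balance is the restriction of $\sigma$ to this block, and include the corresponding voters $v(a,j,L)$. There are $O(n^2/k)$ blocks, so we include $v_0=O(n^2/s)$ voters. Their votes add up to $\sigma-\sigma_0+h$, where $\tv(h)\le7v_0$, and where $\sigma_0$ equals $\sigma$ on the pairs inside a group and $0$ elsewhere.

We have $\tv(\sigma_0)=O(nk)$. The values of $\sigma_0-h$ all have the same parity, because this function is $\sigma$ minus a sum of votes. By Lemma~\ref{lem:steps} and~\eqref{eq:stepvote}, it is the sum of the votes of $O(v_0+nk)$ further voters. The total vote is then exactly $\sigma$, and the number of voters is $O(n^2/s+nk)=O(n^2/\log n)$.\qed

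\section{Proof of Theorem~\ref{th:dim}}\label{sec:dim}

Under $\ell_2$ we can take $q=1$ and $\Delta=2$ in Section~\ref{sec:lower}, whatever the dimension. So~\eqref{eq:lower} gives the first lower bound, with $c_1=c/2$. The second is Stearns' bound, which holds because $v$ voters form at most $(n!)^v$ profiles.

For the upper bounds, let $H$ be a vector space of real functions on the candidates, spanned by $h_1,\dots,h_d$. Place each candidate $a$ at $(h_1(a),\dots,h_d(a))$. By~\eqref{eq:far}, for every injective $F\in H$ there is a voter who ranks by $F$. When $d\ge c_2n/\log n$, we take for the $h_i$ the rank functions of an Erd\H{o}s--Moser profile, and we are done.

It remains to prove the bound $O(n^2/(d\log n))$ for $2\le d\le n$. For $d<12$ it follows from Theorem~\ref{th:fixed}. For larger $d$ we use voters in pairs. Suppose that $F,G,G'\in H$, and that $G$ and $G'$ are injective on each level set of $F$. For small $\varepsilon>0$, consider the two voters who rank by
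\begin{equation}\label{eq:pair}
F+\varepsilon G\qquad\text{and}\qquad -F+\varepsilon G'.
\end{equation}
They cancel on the pairs separated by $F$, and they rank each level set of $F$ by $G$ and by $G'$ respectively.

\medskip\noindent{\bf The case $\sqrt n\le d\le n$.}
Identify the candidates with $1,\dots,n$, and let $H$ be the space of polynomials of degree less than $d$. Split the candidates into $O(n/d)$ parts of size at most $d/2-1$. Assign each arc of the tournament to one union $U$ of two parts that contains it. The values of a polynomial of $H$ can be prescribed on $U$ and on any two further candidates. Hence a generic $F\in H$ vanishing on $U$ has $U$ as its only level set with more than one element.

By the Erd\H{o}s--Moser theorem, the arcs assigned to $U$ form the majority relation of $O(d/\log d)$ rankings of $U$. Each ranking is given by some $G\in H$, and we use~\eqref{eq:pair} with $G'=G$. In total there are $O\big((n/d)^2\,d/\log d\big)=O(n^2/(d\log n))$ voters.

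\medskip\noindent{\bf The case $12\le d\le\sqrt n$.}
Identify the candidates with the pairs $(j,p)$, where $j\le m$ is a group and $p=(p_1,p_2)\in P$. Put $t=\lfloor d/6\rfloor-1\ge1$. Let $H$ consist of the functions
\[(j,p)\mapsto\alpha(j)\,p_1+\beta(j)\,p_2+\gamma(j),\]
where $\alpha,\beta,\gamma$ are polynomials of degree less than $2t+2$. Then $\dim H\le d$, and a member of $H$ can be made to agree with arbitrary affine functions on any $2t+2$ groups.

We make a list of \emph{tasks}. A task consists of a set of candidates, its \emph{support}, and of two injective functions $G,G'$ on the support, affine on each group.
\begin{itemize}
\item Each pair inside a group is the support of one task, in which $G=G'$ ranks the pair as the tournament does.
\item Let $a$ be a candidate and $B$ a group later than that of $a$. Take $O(k/s)$ lines whose balance at $b\in B$ is $1$ if $a\to b$ and $-1$ otherwise. Each of these lines $L$ gives two tasks with support $\{a\}\cup B$. In both, $G(a)=0$, $G(b)=b_2-L(b_1)$, and $G'=-G$ on $B$. In one of them $G'$ ranks $a$ first, and in the other $G'$ ranks $a$ last.
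\end{itemize}
The rankings $G,G'$ of all tasks together give margin $2$ to every arc of the tournament.

A \emph{batch} is a set of at most $t$ tasks, no two of which meet a common group. We claim that two voters can carry out a whole batch. The functions $G$ of its tasks extend to a single member of $H$, and so do the functions $G'$. By~\eqref{eq:pair}, it suffices to find $F\in H$ whose level sets with more than one element are exactly the supports. Let $H_0\subseteq H$ be the subspace of functions constant on each support. A generic member of $H_0$ will do, provided that any two candidates not in a common support are separated by some member of $H_0$. The batch and these two candidates involve at most $2t+2$ groups, on which we can choose affine functions freely. There are four cases, and in each we take the zero function on the involved groups that are not mentioned.
\begin{itemize}
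\item The candidates lie in one group, met by no task. Take $p_1$ on this group.
\item They lie in the group of a task of the first kind. Take a non-constant affine function vanishing on its support. It separates them because the slopes of $P$ are distinct.
\item They lie in the groups of a task with support $\{a\}\cup B$. Take $p_1-a_1$ on the group of $a$.
\item They lie in two different groups, not met by the same task. Take the constant $1$ on the first of these groups, and on the other group of its task if there is one.
\end{itemize}
This proves the claim.

Each group meets at most $D=O(nk/s+k^2)=O(nk/s)$ tasks, and each task meets at most two groups. A greedy colouring splits the tasks into at most $2D$ classes in which no two tasks meet a common group. Cutting each class into pieces of size at most $t$ gives at most
\[2D+\frac{mD}{t}=O\!\left(\frac{nk}{s}+\frac{n^2}{ds}\right)\]
batches. As $k\le\sqrt n\le n/d$, this is $O(n^2/(d\log n))$.\qed

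\section{Proof of Proposition~\ref{prop:set}}\label{sec:set}

We first build an arrangement with many vertices at the same level. We then replace each of its lines by a thin random bundle. At each of these vertices, the two crossing bundles are made to cancel up to independent fluctuations of constant size, and these fluctuations produce the required functions. Throughout, $s$ is a large even integer and implied constants are absolute.

\subsection{An arrangement with many vertices at the same level}

The recursion below is a variant, in the dual plane, of that of T\'oth~\cite{toth}. We give a full proof because we need property (iii).

\begin{lemma}\label{lem:frame}
Let $r=\lceil\log_2s\rceil$. There are a set $\mathcal F$ of lines and a set $\mathcal N$ of $s^r$ points with distinct abscissae, called \emph{nodes}, such that:
\begin{enumerate}
\item[(i)] $|\mathcal F|\le4|\mathcal N|/s$;
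\item[(ii)] each node lies on exactly two lines, and the number of lines passing strictly below a node is the same for all nodes;
\item[(iii)] each line contains between $1$ and $s$ nodes, and the abscissae of any two of them differ by more than $1/s$ times the largest such difference on that line.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed in stages $0,\dots,r$. At stage $i$, the two lines through a node will have slopes that are consecutive multiples of $2^{-i}$. An \emph{inner line} of the node is any line through it whose slope is a multiple of $2^{-r-1}$ strictly between these two. We maintain (ii), (iii) and the following property.
\begin{enumerate}
\item[(iv)] For distinct nodes $\nu,\nu'$, the inner lines of $\nu'$ either all pass strictly below $\nu$ or all pass strictly above $\nu$. The number of nodes $\nu'$ of the first kind does not depend on $\nu$.
\end{enumerate}
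Stage $0$ has the lines $y=0$ and $y=x$, and one node at the origin.

Write $s=2a$. To pass to the next stage, take $\eta>0$ small and replace every line $L$ by its \emph{copies} $L+\eta,\dots,L+a\eta$. For every node $\nu$, lying on lines $L$ and $L'$ where $L$ has the smaller slope, add the line
\[L_\nu=\tfrac12\big(L+L'+(a+\tfrac12)\eta\big).\]
Replace $\nu$ by its \emph{children} $\nu_1,\dots,\nu_s$, where $\nu_t$ is the point of $L_\nu$ at height $t\eta/2$ above $L$. They are equally spaced from left to right, and they tend to $\nu$ as $\eta\to0$.

On $L_\nu$, the heights above $L$ and above $L'$ add up to $(a+\frac12)\eta$. Thus $\nu_{2j}$ lies on $L+j\eta$, while $\nu_{2j-1}$ lies on $L'+(a+1-j)\eta$. Neither lies on another copy of $L$ or $L'$, and in both cases $(j-1)+(a-j)=a-1$ of these copies pass strictly below. For small $\eta$, the copies of any other old line pass on the same side of the children as that line does of $\nu$. For $\nu'\ne\nu$, the line $L_{\nu'}$ tends to an inner line of $\nu'$. By (iv), these lines avoid the children of $\nu$, and the number passing below a child is always the same. This proves (ii).

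The line $L_\nu$ contains $s$ equally spaced nodes. A copy of $L$ contains exactly one child of each node of $L$, and no other node. So (iii) persists for small $\eta$.

The inner lines of a child of $\nu'$ tend to inner lines of $\nu'$. Hence (iv) is inherited for children of different nodes, and we need only examine siblings. If $t'$ is odd, the inner lines of $\nu_{t'}$ have larger slope than $L_\nu$, so they pass below the siblings on the left of $\nu_{t'}$ and above those on its right. If $t'$ is even, the opposite holds. The number of siblings whose inner lines pass below $\nu_t$ is therefore
\[|\{t'>t: t'\text{ odd}\}|+|\{t'<t: t'\text{ even}\}|=a-1,\]
which proves (iv).

Finally, each stage changes the ratio $x=|\mathcal F|/|\mathcal N|$ into $x/2+1/s$. It starts at $2$, so it ends at most at $2^{1-r}+2/s\le4/s$.
\end{proof}

\subsection{Nearly independent projections}

Put $K=64^s$, and write $|z|$ for the Euclidean length of $z\in\R^2$. For a unit vector $e$ and an integer $-K\le i<K$, define the \emph{strip}
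\[S(e,i)=\{z:\ i\le\langle z,e\rangle<i+1\}.\]
For a finite multiset $Z$, let $Z(S)$ be the number of its points in $S$.

\begin{lemma}\label{lem:proj}
There are an integer $M=O(K)$ and positive numbers $\lambda_i$ $(-K\le i<K)$, depending only on $s$ and with $1\le\lambda_i\le9$ for $K/4\le i\le K/2$, that have the following property. Let $e_1,\dots,e_{s'}$, with $s'\le s$, be unit vectors spanning lines at pairwise angles at least $1/(2s)$. Let the $W_{j,i}$ be independent Poisson variables, $W_{j,i}$ having mean $\lambda_i$. Then they can be coupled with a random multiset $Z$ of $M$ points of the disc $|z|<K$ so that
\[\E\sum_{j,i}\big|Z(S(e_j,i))-W_{j,i}\big|=O(K).\]
The points of $Z$ can be taken in a fixed finite set that avoids the boundaries of the strips.
\end{lemma}

\begin{proof}
Put $\rho_0=K/s$. Let $\Lambda$ be the measure with density $1/|z|$ on the annulus $\rho_0\le|z|<K$. Its mass is at most $2\pi K$. Let $Z$ be, for now, a Poisson process with intensity $\Lambda$. For each strip $S=S(e_j,i)$, let $Y_S$ be $Z(S)$ plus an independent Poisson \emph{noise}, whose mean is $1$ if $|i|\le2\rho_0+1$ and $1/s$ otherwise. The total noise has mean $O(K)$.

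The variable $Y_S$ is Poisson. By rotation invariance its mean depends only on $i$, and we call it $\lambda_i$. We have $\sum_i\lambda_i=O(K)$. If $K/4\le i\le K/2$, the strip meets the disc in a region of area between $K$ and $2K$, on which the density is between $1/K$ and $4/K$. So $1\le\lambda_i\le9$.

The Kullback--Leibler divergence of the law of $Y=(Y_S)$ from the product of its marginals is
\[I=\sum_S\mathrm H(Y_S)-\mathrm H(Y),\]
where $\mathrm H$ denotes entropy. The main point is to show that
\begin{equation}\label{eq:I}
I\le20s^2\,41^s.
\end{equation}
We do this by letting the annulus grow outwards. Growth from a seeded region is an idea familiar from spatial coupling in coding theory~\cite{kru}.

\medskip\noindent{\bf The derivative of $I$.}
A \emph{cell} is a nonempty intersection of $s'$ strips, one for each direction. Let $\mathbf 1_c$ be the indicator vector of the strips containing the cell $c$. Then $Y$ is the noise plus $\sum_cZ(c)\mathbf 1_c$, where the $Z(c)$ are independent Poisson variables. Regard their means $\theta_c\ge0$ as free parameters, the noise being fixed, and let $m_S=\E Y_S$.

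The probability $p(y)$ that $Y=y$ is positive for every non-negative integer vector $y$, and $\partial p(y)/\partial\theta_c=p(y-\mathbf 1_c)-p(y)$. Hence
\[\frac{\partial\,\mathrm H(Y)}{\partial\theta_c}=\E\log\frac{p(Y)}{p(Y+\mathbf 1_c)},\qquad
\frac{\partial\,\mathrm H(Y_S)}{\partial\theta_c}=\E\log\frac{Y_S+1}{m_S}\quad(S\supseteq c).\]
Termwise differentiation is justified because $Y$ has Poisson tails and, thanks to the noise, $|\log p(y)|$ grows at most quadratically in $y$, locally uniformly in $\theta$. By Jensen's inequality,
\[\frac{\partial I}{\partial\theta_c}\le\log\sum_yp(y+\mathbf 1_c)\prod_{S\supseteq c}\frac{y_S+1}{m_S}=\log\E\prod_{S\supseteq c}\frac{Y_S}{m_S}.\]

Suppose that $\theta_{c'}\le\Lambda(c')$ for all cells $c'$. By the moment--cumulant formula, $\E\prod_{S\supseteq c}Y_S$ is the sum, over the partitions of these $s'$ strips, of the products of the joint cumulants of the parts. The cumulant of a part $\{S\}$ is $m_S$. The cumulant of a larger part is the total intensity of the intersection of its strips. Two strips of different directions meet in a region of area at most $1/\sin(1/(2s))\le\pi s$, so this cumulant is at most $\gamma=\pi s^2/K$. A partition is determined by its parts $T$ of size at least two. Therefore
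\begin{equation}\label{eq:der}
\frac{\partial I}{\partial\theta_c}\le\log\prod_{|T|\ge2}\Big(1+\gamma\prod_{S\in T}\frac1{m_S}\Big)\le\gamma\prod_{S\supseteq c}\Big(1+\frac1{m_S}\Big),
\end{equation}
where $T$ ranges over sets of strips containing $c$.

\medskip\noindent{\bf Growing the annulus.}
Let $\theta_c(\rho)=\Lambda(c\cap\{|z|\le\rho\})$ for $\rho_0\le\rho\le K$. At $\rho=\rho_0$ only the noise is present, so $I=0$. For almost every $\rho$ we have $\sum_c\theta_c'(\rho)=2\pi$, and $\theta_c'(\rho)=0$ unless $c$ contains a point $z$ with $|z|=\rho$. We show that for such a cell the last product in~\eqref{eq:der} is at most $41^s$. If $\rho\le2\rho_0$, the noise gives $m_S\ge1$ for all $S\supseteq c$, and this is clear.

Suppose that $\rho>2\rho_0$, so that $\rho\ge4s^2$. Let $S\supseteq c$ be the strip associated with $e_j$, and let $\alpha_j\in[0,\pi/2]$ be the angle between the lines spanned by $z$ and $e_j$. We claim that
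\[m_S\ge\max\{1/s,\ \tfrac12\sin\alpha_j\}.\]
The noise gives $m_S\ge1/s$, so we may assume $\sin\alpha_j\ge1/s$. Every line in $S$ is at distance at most $\rho\cos\alpha_j+1$ from the origin. It cuts the disc of radius $\rho$ in a chord of length at least
\[2\sqrt{\rho^2\sin^2\alpha_j-3\rho}\ \ge\ \rho\sin\alpha_j.\]
Since $\rho_0<\rho/2$, at least half of this chord lies in the annulus, where the density is at least $1/\rho$. The strip has width one, and the claim follows.

As the directions are $1/(2s)$ apart, the $t$-th smallest of the angles $\alpha_j$ is at least $(t-1)/(4s)$. The corresponding mean is at least $\max\{1/s,(t-1)/(4\pi s)\}\ge t/(14s)$. Thus
\[\prod_{S\supseteq c}\Big(1+\frac1{m_S}\Big)\le\prod_{t=1}^s\frac{15s}{t}\le(15\mathrm e)^s\le41^s.\]
Integrating~\eqref{eq:der} over $\rho$ gives $I\le2\pi K\gamma\,41^s$, which proves~\eqref{eq:I}.

\medskip\noindent{\bf The coupling.}
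We use Marton's inequality~\cite{marton}: if a law on a product of $N$ countable sets has divergence $I$ from a product law, the two laws can be coupled so that the expected number of differing coordinates is at most $\sqrt{NI}$. Here $N\le2Ks$, and $I\le K/s^3$ for large $s$. So we can couple $Y$ and $W$ with at most $2K/s$ differing coordinates on average. Writing $W_S=W_{j,i}$ for $S=S(e_j,i)$, we have $\E(Y_S-W_S)^2\le4\lambda_i$. By the Cauchy--Schwarz inequality,
\[\E\sum_S|Y_S-W_S|\le\Big(\frac{2K}{s}\cdot4s\sum_i\lambda_i\Big)^{1/2}=O(K).\]
Removing the noise changes this sum by $O(K)$ in expectation. Let $M$ be the integer part of the mass of $\Lambda$. We give $Z$ exactly $M$ points by deleting points or adding generic ones. This involves $O(\sqrt K)$ points on average, so it costs $O(s\sqrt K)=O(K)$. Finally, we move each point to a fixed representative in the interior of its cell and of the disc, which changes no count.
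\end{proof}

\subsection{Construction of the point set}

Take $\mathcal F$ and $\mathcal N$ from Lemma~\ref{lem:frame}, and let $\omega$ be the number of lines passing strictly below a node. For $L\in\mathcal F$, let $t_L$ be the affine function of $x$ that sends the smallest and the largest abscissa of a node of $L$ to $0$ and $1$. If $L$ has only one node, let $t_L=0$. For small $\eta>0$, associate with each point $z=(z_1,z_2)$ the line
\[L_z(x)=L(x)+\eta\,\big(z_1+z_2\,t_L(x)\big).\]
Let $\nu$ be a node with abscissa $x_\nu$, lying on $L$ and $L'$, where $L$ has the smaller slope. Put
\[g=(1,t_L(x_\nu)),\qquad g'=(1,t_{L'}(x_\nu)),\qquad e_{L,\nu}=\frac{g}{|g|},\qquad e_{L',\nu}=-\frac{g'}{|g'|}.\]
For a fixed line of $\mathcal F$, the vectors attached to it at its nodes satisfy the hypothesis of Lemma~\ref{lem:proj}. This follows from (iii), since the derivative of $\arctan$ is at least $1/2$ on $[0,1]$.

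For odd $i$ between $K/4$ and $K/2$, let $p_{\nu,i}$ be the point at height $\eta|g|i$ above $L$ and $\eta|g'|i$ below $L'$. Let $Q$ be the set of these $K|\mathcal N|/8$ points. Only finitely many points $z$ can occur in the applications of Lemma~\ref{lem:proj} to the lines of $\mathcal F$, none of them on the boundary of a strip, and $p_{\nu,i}\to\nu$ as $\eta\to0$. We can thus fix $\eta$ so that, for all these $z$:
\begin{itemize}
\item $L_z$ passes below $p_{\nu,i}$ if $\langle z,e_{L,\nu}\rangle<i$, and above it otherwise;
\item $L'_z$ passes below $p_{\nu,i}$ if $\langle z,e_{L',\nu}\rangle>i$, and above it otherwise;
\item for any other line $L''\in\mathcal F$, the line $L''_z$ passes on the same side of $p_{\nu,i}$ as $L''$ does of $\nu$;
\item the points of $Q$ have distinct abscissae, and in the order of abscissae the points $p_{\nu,i}$ of each node are consecutive and sorted by $i$.
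\end{itemize}

\medskip\noindent{\bf Random bundles.}
Independently for every node $\nu$, lying on $L$ and $L'$ as above, and for every odd $i$ with $|i|<K$, draw a Poisson number of items with mean $\lambda_{i-1}+\lambda_i$. Give each item the label $i-1$ or $i$, independently, with probabilities proportional to $\lambda_{i-1}$ and $\lambda_i$. Let $W_{L,\nu,i-1}$ and $W_{L,\nu,i}$ be the numbers of items with each label. Define $W_{L',\nu,i-1}$ and $W_{L',\nu,i}$ by a second, independent labelling of the same items.

For each fixed line $L\in\mathcal F$, the variables $W_{L,\nu,i}$ are independent and Poisson with means $\lambda_i$. Given these variables, draw $Z_L$ according to the coupling of Lemma~\ref{lem:proj}. Put $N_{L,\nu,i}=Z_L(S(e_{L,\nu},i))$. The total error
\[\mathcal E=\sum_{L\in\mathcal F}\ \sum_{\nu\in L}\ \sum_i|N_{L,\nu,i}-W_{L,\nu,i}|\]
has expectation $O(K|\mathcal F|)$.

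Consider the $M|\mathcal F|$ lines $L_z$, with $L\in\mathcal F$ and $z\in Z_L$. The number of them that pass below $p=p_{\nu,i}$ is
\[M(\omega+1)+\sum_{i'<i}\big(N_{L,\nu,i'}-N_{L',\nu,i'}\big).\]
If we replace $N$ by $W$ in this sum, the complete pairs of labels cancel, and what is left is
\[\xi(p)=W_{L,\nu,i-1}-W_{L',\nu,i-1}.\]
Hence the balance of our lines on $Q$ is $2\xi-1+h$, where $h$ is a constant of size $O(K|\mathcal F|)$ plus twice a partial sum of the signed errors at the node concerned. The values of $h$ have the same parity, and $\tv(h)=O(K|\mathcal F|+\mathcal E)$ for the order of abscissae. Every step on $Q$ is the balance of a single, sufficiently steep line. By Lemma~\ref{lem:steps}, we can therefore cancel $h$ with $\tv(h)$ additional lines.

By Markov's inequality, there is an absolute constant $C$ such that, with probability at least $3/4$, the function $2\xi-1$ is the balance of at most $CK|\mathcal F|$ lines. Call an integer function $\xi$ on $Q$ with this property \emph{cheap}.

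\medskip\noindent{\bf From random functions to all functions.}
The variables $\xi(p)$, $p\in Q$, are independent. The means involved lie in $[1,9]$. Considering the cases of no item and of exactly one item, we see that $\xi(p)$ takes each of the values $0$ and $1$ with probability at least $c_0=\mathrm e^{-18}/2$. We may thus generate $\xi$ as follows. Each point of $Q$ is independently declared \emph{free} with probability $2c_0$. A free point gets a uniform value in $\{0,1\}$, and any other point gets a value from the residual distribution.

For large $s$, Chebyshev's inequality shows that at least $c_0|Q|$ points are free with probability at least $3/4$. So there is a set $Q'$ of at least $c_0|Q|$ points such that, conditionally on $Q'$ being the set of free points, $\xi$ is cheap with probability at least $1/2$. In particular, at least half of the functions $Q'\to\{0,1\}$ are restrictions of cheap functions.

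The Sauer--Shelah lemma~\cite{sauer} states that a family of more than $\sum_{j<k}\binom Nj$ binary functions on $N$ points induces all $2^k$ functions on some $k$ points. We apply it with $N=|Q'|$ and $k=\lfloor N/2\rfloor$. It gives a set $P\subseteq Q'$ of $k$ points on which every binary function is the restriction of a cheap one. Hence every function $P\to\{-1,1\}$ is the balance of at most $CK|\mathcal F|$ lines. Since $k=\Omega(K|\mathcal N|)$, this number is $O(k/s)$ by Lemma~\ref{lem:frame}(i). Finally, $k\le Ks^r\le2^{7s}$ for large $s$.\qed

\section{Conclusion}

Among finite-dimensional norms, only the polyhedral ones exclude some majority tournaments, and they exclude almost all of them. Under every other semialgebraic norm, geometry affects the size of the electorate instead: the worst case grows from $\Theta(n/\log n)$ to $\Theta(n^2/\log n)$ voters. In Euclidean space, this number is inversely proportional to the dimension, up to dimension $c_1n/\log n$.

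Several questions are left open:
\begin{itemize}
\item The proof of Proposition~\ref{prop:set} is probabilistic. Is there an explicit planar construction with $O(n^2/\log n)$ voters and coordinates of logarithmic bit length?
\item Theorem~\ref{th:dim} does not locate the transition between dimensions $c_1n/\log n$ and $c_2n/\log n$. Is there a sharp threshold?
\item Under $\ell_1$ and $\ell_\infty$, the least dimension in which all tournaments on $n$ candidates arise tends to infinity, by Theorem~\ref{th:norms}. How fast does it grow?
\end{itemize}

\end{document}
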